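\documentclass[reqno,11pt]{amsart}
\usepackage{mathrsfs}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title[Stability regions of load-balanced networks]
{Stability regions of Markovian load-balanced networks: a theta function and infinitely many phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies load-balanced networks with Poisson arrivals, identical exponential servers and uniform tie-breaking. It is shown that for three or more stations the stability region is not semialgebraic, and that the set of integers is first-order definable from it. It is undecidable whether finitely many such networks, depending rationally on a common parameter from a semialgebraic set, can be made stable simultaneously. For five or more stations, a network is constructed that passes between ergodicity and transience infinitely many times as the common effective speed of two of its servers decreases to zero. The linear programming problem proposed by Abramov as a stability criterion has value less than 1 at all these speeds.
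\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
A load-balanced network is a Jackson-type network in which some customers, on arrival or after a service, join the shortest queue. If every customer leaves after one service, the stability of such join-the-shortest-queue (JS-queue) models is governed, under standard assumptions, by linear inequalities for the rates. We refer to Foss and Chernova \cite{FC}, Foley and McDonald \cite{FM} and Bramson \cite{Bramson}. For networks of two stations the conditions are polynomial inequalities. They were found by Kurkova \cite{Kurkova} in the Markovian case and by Dai, Hasenbein and Kim \cite{DHK} for general distributions. For any number of stations, Abramov \cite[Theorem 5.3]{Abramov} proposed a criterion in the form of a linear programming problem.

In the present paper we ask whether any criterion of this kind can exist, even for Poisson arrivals and identical exponential servers. For these networks we prove the following.

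\smallskip
$\bullet$ With $m\geq3$ stations, the set of integers is first-order definable from the stability region (Theorem \ref{thm-def}). Hence stability is not characterized by any finite formula built from arithmetic operations, exponentials, logarithms, inequalities and finite-dimensional optimization. By the results just quoted, this begins exactly at three stations.

\smallskip
$\bullet$ With $m\geq3$ stations, no algorithm decides whether several networks depending on common design parameters can be made stable simultaneously (Theorem \ref{thm-und}).

\smallskip
$\bullet$ With $m\geq5$ stations, there is a straight segment in the parameter space along which ergodicity and transience alternate infinitely many times (Theorem \ref{thm-line}). Only the common effective speed of two servers varies along it.

\subsection{Motivation}
The closest earlier work is \cite{DHK}. Its examples show that, beyond two stations, stability may depend on the distributions and on the tie-breaking probabilities. So the mean values cannot decide stability in the generality of \cite{Abramov}. This objection disappears when all distributions are exponential and ties are broken uniformly. Stability is then a property of the rates and routing probabilities alone, and one may hope to repair the linear program or to extend the inequalities of \cite{Kurkova}. Our results exclude both.

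Irregular stability regions are known for other models. Dumas \cite{Dumas} found a multiclass network with nonlinear, nonconvex and nonmonotone stability conditions, and Feige \cite{Feige} found nonmonotonicity in adaptive packet routing. Gamarnik \cite{Gamarnik} and Gamarnik and Katz \cite{GK} proved undecidability of stability for constrained random walks and for deterministic multiclass priority networks by simulating counter machines. Our networks have one class of customers and a fixed small number of stations, and they simulate nothing. Our undecidability result concerns families of networks, whereas theirs concerns individual systems.

The source of the irregularity here is a slow server. Under the JS-queue rule, the queue of a server of speed $\varepsilon$ settles at a height of order $\log(1/\varepsilon)$, which the other queues reach just often enough to keep it supplied. Heights are integers, so the equilibrium is sensitive to the position of $\varepsilon$ between two consecutive height scales. This resembles the oscillation of maxima of geometric variables (Anderson \cite{Anderson}). With one slow server, the effect produces the partial theta function. With two slow servers, it changes the frequency of ties between them, and therefore the way in which the remaining traffic is shared.

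Several of our tools are standard. Reading stability off the equilibrium of a subsystem is the induced chain method (see \cite{FMM}), and our use of a downstream bottleneck is in the spirit of the examples in \cite{DHK}. We also use the Poisson equation and the second-class particle coupling \cite{Liggett}. The passage from an oscillating real function to Hilbert's tenth problem follows an idea of Richardson \cite{Richardson}. Exact analyses of two asymmetric JS-queues can be found in \cite{AWZ} and \cite{Cohen}, but we do not need them.

\subsection{Organization of the paper}
Section 2 contains the models and definitions. In Section 3 a sample-path comparison reduces the stability of our networks to the computation of one stationary flow in a system of parallel queues. Section 4 studies parallel queues, first with one slow server and then with two. The results on networks are proved in Section 5, and Section 6 lists what remains open.

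\section{Description of the models and definitions of stability}

\subsection{Main models}
We consider the Markovian case of the network of \cite[Section 5]{Abramov}.

\smallskip
$\bullet$ There are $m$ single-server stations with unlimited waiting rooms. All service times are exponential with mean 1. A queue length includes the customer in service.

\smallskip
$\bullet$ \textit{Dedicated} customers arrive at station $j$ at rate $\lambda_j$. \textit{Opportunistic} customers arrive at rate $\lambda'$ and choose uniformly among the shortest queues. All streams are Poisson.

\smallskip
$\bullet$ A customer served at station $i$ moves to station $j$ with probability $p_{i,j}$ (where $j=i$ is allowed), moves to a shortest queue with probability $p_{i,sh}$, and otherwise leaves.

\smallskip
$\bullet$ Arrivals, services and routing decisions are mutually independent.

\smallskip
A network is identified with its parameter vector $(\lambda_j,\lambda',p_{i,j},p_{i,sh})$. Since services are exponential, the autonomous and the usual service mechanisms of \cite{Abramov} give the same Markov chain. The linear programming problem of \cite{Abramov} is to minimize $\max_jx_j$ subject to
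\begin{equation}\label{LP}
\begin{gathered}
\lambda_j+\sum_ix_ip_{i,j}\leq x_j,\qquad j=1,\ldots,m,\\
\sum_j\lambda_j+\lambda'+\sum_{i,j}x_ip_{i,j}=\sum_jx_j(1-p_{j,sh}).
\end{gathered}
\end{equation}

All our examples have two layers. The first is a \textit{parallel system} $\Gamma$ of $n<m$ \textit{front} stations. It has dedicated rates $\lambda_j$, opportunistic rate $\lambda'=\delta>0$ and service rates $\mu_j\in(0,1]$, and each customer is served once. We always assume that
\begin{equation}\label{cond}
\mu_1=1,\qquad\lambda_1+\delta<1,\qquad\lambda_j<\mu_j\quad(j\leq n).
\end{equation}

Given $p=(p_1,\ldots,p_n)\in[0,1]^n$ and $\gamma<1$, the network $\mathscr{N}(\Gamma,p,\gamma)$ is obtained by adding $b=m-n$ \textit{terminal} stations and putting
\[
p_{j,j}=1-\mu_j,\qquad p_{j,i}=\frac{\mu_jp_j}{b},\qquad\lambda_i=1-\frac{\gamma}{b}\qquad(j\leq n<i).
\]
All other routing probabilities are zero, and opportunistic customers now choose among all $m$ stations. A return to the same station does not change the queue lengths. Hence front station $j$ acts as a server of speed $\mu_j$ that sends a fraction $p_j$ of its output to the terminal stations. The spare capacity of these stations is $\gamma$. Both $\Gamma$ and $\mathscr{N}(\Gamma,p,\gamma)$ are irreducible chains, because opportunistic arrivals can raise all queues to any level and services can then lower them.

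\subsection{Definitions of stability}
\begin{defn}
A network is \textit{ergodic} if the empty state is positive recurrent. It is \textit{divergent} if there is a station whose queue length tends to infinity almost surely when the network starts empty.
\end{defn}

\begin{defn}\label{def-region}
A \textit{stability region} $\mathscr{R}_m$ is any set of $m$-station networks that contains all ergodic networks and no divergent one.
\end{defn}

Positive recurrence and recurrence both give stability regions in this sense. So does the definition of \cite{Abramov}, which asks for a bounded set $\mathscr{S}$ such that $\limsup_{t\to\infty}\PP\{Q_j(t)\in\mathscr{S}\}>0$ for every queue length $Q_j$. Our results hold for all these notions.

We use two standard facts about an ergodic chain with bounded jump rates. First, the generator applied to an integrable function has stationary mean zero. Second, for an integer-valued function of the state with unit jumps, the stationary rates of the jumps $k\to k+1$ and $k+1\to k$ are equal. We refer to the second fact as \textit{level crossing}.

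\section{Sample-path comparison of JS-queues and networks}

We construct all systems from the same Poisson processes of arrivals and potential service epochs. Each service epoch carries a routing decision. Each opportunistic customer carries a uniformly random ordering of the stations and joins the first of the shortest queues. For a nonempty set $I$ of front stations, let $Q^I$ be the queue-length process when only the stations of $I$ are present and they receive all the opportunistic traffic.

\begin{prop}\label{prop-mon}
Let $Q$ be the queue-length process of $\mathscr{N}(\Gamma,p,\gamma)$, or a process $Q^{I'}$ with $I'\supseteq I$ and its own initial state. If $Q_j(t)\leq Q^I_j(t)$ for all $j\in I$ at $t=0$, then the same holds for all $t$.
\end{prop}

\begin{proof}
Dedicated arrivals and services preserve the inequalities. Suppose that an opportunistic customer joins $j\in I$ in $Q$ at a moment when $Q_j=Q_j^I$. For every $i\in I$ we have $Q_i^I\geq Q_i\geq Q_j=Q_j^I$. So $j$ is a shortest queue of $Q^I$, and every shortest queue of $Q^I$ is also shortest in $Q$. The customer therefore joins $j$ in $Q^I$ as well.
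\end{proof}

\begin{prop}\label{prop-crit}
Under \eqref{cond} the system $\Gamma$ is ergodic. Let $X$ have its stationary law, and put
\[
\Phi=\sum_{j\leq n}p_j\mu_j\PP\{X_j>0\}.
\]
Then $\mathscr{N}(\Gamma,p,\gamma)$ is ergodic if $\Phi<\gamma$ and divergent if $\Phi>\gamma$.
\end{prop}

\begin{proof}
Start $\Gamma$ empty. By Proposition \ref{prop-mon} with $I=\{1\}$, its first queue is dominated by a stationary $M/M/1$ queue $M(t)$ with load $\lambda_1+\delta$. An opportunistic customer can thus join a queue of length at least $K$ only when $M\geq K$. By induction over the events, the $j$th queue, $j\geq2$, is at most $K+R_j(t)$. Here $R_j$ is a single queue with the service epochs of station $j$, fed by its dedicated customers and by all opportunistic customers who find $M\geq K$. This input is stationary and ergodic with rate $\lambda_j+\delta\PP\{M\geq K\}$, which is less than $\mu_j$ for large $K$. By the theorem of Loynes \cite{Loynes}, the family $R_j(t)$ is tight. Hence the irreducible chain $\Gamma$ is tight, and so it is ergodic.

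Let $\Phi<\gamma$. Start the network empty and dominate its front queues by a stationary version $X(t)$ of $\Gamma$. The internal arrivals at a terminal station are among those that $X$ would send to it. The preceding argument, with $X_1$ in place of $M$, bounds the terminal queue by $K$ plus a queue with service rate 1 and input rate
\[
1+\frac{\Phi-\gamma}{b}+\delta\PP\{X_1\geq K\}.
\]
This is less than 1 for large $K$, so the network is ergodic.

Let $\Phi>\gamma$, and start $X$ empty. For a terminal station $i$, let $S_i(t)$ be the number of its dedicated arrivals and of the customers that $X$ sends to it during $[0,t]$, minus the number of its service epochs. Almost surely $S_i(t)/t\to(\Phi-\gamma)/b>0$ and $X_1(t)/t\to0$. For large $N$, therefore, the event
\[
\{N+S_i(t)>X_1(t)\ \text{for all}\ t\geq0\ \text{and all}\ i>n\}
\]
has positive probability. Suppose that the network starts with an empty front and at least $N$ customers at each terminal station. On this event no opportunistic customer ever joins a terminal station, the front coincides with $X$, and all terminal queues tend to infinity.

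From any state with an empty front, such a starting state is reached through dedicated arrivals with probability bounded away from zero. By Proposition \ref{prop-mon} the front is empty at arbitrarily large times. L\'evy's zero-one law now shows that all terminal queues tend to infinity almost surely.
\end{proof}

\section{JS-queues with slow servers}

We begin with one slow server. For $0<q<1$ and $z>0$, the partial theta function is
\[
\Theta(q,z)=\sum_{k=0}^\infty q^{k(k-1)/2}z^k.
\]
For $0<\varepsilon\leq1$, let $\Gamma_2(q,z,\varepsilon)$ be the parallel system of two stations with
\[
\lambda_1=q,\quad\lambda_2=0,\quad\mu_1=1,\quad\mu_2=\varepsilon,\quad\delta=\frac{2\varepsilon z}{1+q},
\]
where we assume that $\varrho=q+\delta<1$. Let $\pi(q,z,\varepsilon)$ be the stationary probability that its second station is empty.

\begin{thm}\label{thm-theta}
Under these assumptions,
\[
\Big|\pi(q,z,\varepsilon)-\frac1{\Theta(q,z)}\Big|\leq\frac{4z(2z+1)\varepsilon}{(1-\varrho)^2}.
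\]
\end{thm}

\begin{proof}
Let $(X,Y)$ be the stationary queue lengths and $\pi_k=\PP\{Y=k\}$. Put $\varphi_k(x)=\ind{x>k}+\frac12\ind{x=k}$. Its mean under the law $(1-q)q^x$ is $\bar\varphi_k=q^k(1+q)/2$. Level crossing gives $\varepsilon\pi_{k+1}=\delta\EE[\varphi_k(X);Y=k]$, that is,
\[
\pi_{k+1}=zq^k\pi_k+\zeta_k,\qquad
\zeta_k=\frac\delta\varepsilon\,\EE[\varphi_k(X)-\bar\varphi_k;Y=k].
\]
Solving this recursion and summing over $k$, we obtain
\[
1=\pi_0\Theta(q,z)+\sum_k\zeta_k\Theta(q,zq^{k+1}).
\]
Since $\Theta$ increases in $z$, it follows that $|\pi_0-1/\Theta(q,z)|\leq\sum_k|\zeta_k|$.

Let $L_0$ be the generator of the $M/M/1$ queue with arrival rate $q$ and service rate 1. Define $g_k$ by $g_k(0)=0$ and
\[
g_k(x+1)-g_k(x)=\sum_{i\geq0}q^i\big(\varphi_k(x+1+i)-\bar\varphi_k\big).
\]
These increments are at most $1/(1-q)$ in absolute value, and $L_0g_k=\bar\varphi_k-\varphi_k$. The generator of $(X,Y)$ consists of $L_0$ acting on $x$, further upward jumps of $x$ at rate at most $\delta$, and jumps of $y$ at rate at most $\delta+\varepsilon$. Apply it to the function $\operatorname{sgn}(\zeta_y)g_y(x)$ and take the stationary mean. As $\EE X\leq\varrho/(1-\varrho)$ by Proposition \ref{prop-mon}, this gives
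\[
\frac\varepsilon\delta\sum_k|\zeta_k|\leq\frac{\delta+2(\delta+\varepsilon)\EE X}{1-q}\leq\frac{2(\delta+\varepsilon)}{(1-\varrho)^2}.
\]
It remains to use $\delta\leq2\varepsilon z$.
\end{proof}

We now turn to two slow servers, and keep $\delta$ fixed as $\varepsilon\to0$. Let $\Gamma_4(\delta,\varepsilon)$ be the parallel system with
\[
(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(0,\tfrac12,0,0),\qquad(\mu_1,\mu_2,\mu_3,\mu_4)=(1,1,\varepsilon,\varepsilon),
\]
and $0<\delta\leq\frac18$. Let $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ be the stationary lengths of its fast and slow queues.

The \textit{reference system} consists of stations 1 and 2 alone. Denote its process by $\xi(t)$, its generator by $L$ and its stationary law by $\nu$. They do not depend on $\varepsilon$. Put
\begin{equation}\label{kappa}
\begin{gathered}
\beta=\nu\{x_2>0\},\qquad J=\varepsilon\big(\PP\{Y_1>0\}+\PP\{Y_2>0\}\big),\\
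\kappa(\varepsilon)=\frac{\beta-\PP\{X_2>0\}}{J}.
\end{gathered}
\end{equation}
Thus $J\in(0,2\varepsilon]$ is the throughput of the slow servers, and $\kappa(\varepsilon)$ is the fraction of it that is gained at the expense of station 2.

\begin{thm}\label{thm-osc}
There is $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0)$, the function $\kappa(\varepsilon)$ takes values in $[0,1]$ and has no limit as $\varepsilon\to0$.
\end{thm}

The proof needs three propositions. For the rest of this section, $C$ and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $\delta$, $\varepsilon$ or $k$.

In the reference system an opportunistic customer joins station $i$ with probability $s_i(x)$, where $s_1(x)=\ind{x_1<x_2}+\frac12\ind{x_1=x_2}$ and $s_2=1-s_1$. We can realize $\xi$ by offering each station its own Poisson stream of rate $\delta$, admitted with probability $s_i(\xi)$. Admitting everybody shows that $\nu$ is stochastically dominated by the law of two independent $M/M/1$ queues with loads $\delta$ and $\frac58$. By Proposition \ref{prop-mon}, $X$ is in turn dominated by $\nu$. In particular $\EE|X|^2\leq C$, where $|x|=x_1+x_2$. Denote
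\[
a_k=\nu\{x_1=k<x_2\},\qquad d_k=\nu(k,k),\qquad\omega_k=a_k+d_k.
\]

\begin{prop}\label{prop-ref}
For all $k\geq0$,
\begin{equation}\label{tails}
\nu\{x_1>k\}\leq2\delta\omega_k,\qquad\omega_{k+1}\leq\delta\omega_k,\qquad\omega_k\geq d_0(\delta/18)^k.
\end{equation}
Moreover, $\frac16\leq a_k/d_k\leq9$ for infinitely many $k$.
\end{prop}

\begin{proof}
Level crossing gives
\[
\nu\{x_1=k+1\}=\delta(a_k+d_k/2)\leq\delta\omega_k\leq\delta\nu\{x_1=k\},
\]
which implies the first two inequalities. All total jump rates are less than 3, so the balance equations give $3\nu(k,k+1)\geq d_k/2$ and $3d_{k+1}\geq\delta\nu(k,k+1)$. This proves the third inequality, and also that $a_k\geq d_k/6$.

For $k\geq1$, the flow into the quadrant $\{x_1\geq k,\,x_2\geq k\}$ is at least $\delta a_{k-1}$. The flow out of it is at most $\omega_k+d_k+2\delta\omega_k$. If $a_k>9d_k$ for all large $k$, then $0.9\,\delta\omega_{k-1}\leq1.35\,\omega_k$, so that $\omega_k\geq\frac23\delta\omega_{k-1}$ for all large $k$. This is impossible, because domination by independent queues gives $0<\omega_k\leq(\frac58\delta)^k$.
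\end{proof}

Call it a \textit{diversion} when an opportunistic customer joins a slow station, and let $c=c(X,Y)$ be its probability in the state $(X,Y)$. The customer joins fast station $i$ with probability $(1-c)s_i(X)$. By level crossing $J=\delta\EE c$. Put
\[
J'=\delta\EE[c\,s_2(X)].
\]
This is the rate of diversions of customers who would otherwise have joined station 2.

\begin{prop}\label{prop-extra}
We have $0\leq\kappa(\varepsilon)\leq1$ and $\kappa(\varepsilon)=J'/J+O(\delta)$.
\end{prop}

\begin{proof}
Couple as in Section 3 the reference systems started at $x$ and at $x+\mathbf{e}_i$, where $\mathbf{e}_i$ is a unit vector, and let $\xi$ be the lower one. By Proposition \ref{prop-mon} they differ by one extra customer until that customer departs, and they coincide afterwards. The departure occurs almost surely, since the upper system eventually empties. Let $H_i(x)$ be the probability that it occurs at station 2.

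Let $F_T(x)=\int_0^T\PP_x\{\xi_2(t)>0\}\,\mathrm{d}t$, the mean number of departures from station 2 during $[0,T]$. As $T\to\infty$, we have $F_T(x+\mathbf{e}_i)-F_T(x)\uparrow H_i(x)$ and
\[
LF_T(x)=\PP_x\{\xi_2(T)>0\}-\ind{x_2>0}\to\beta-\ind{x_2>0}.
\]
The generator of $\Gamma_4$ maps $F_T$ to $LF_T-\delta c\sum_is_i\,[F_T(\cdot+\mathbf{e}_i)-F_T]$. Taking the stationary mean and using bounded convergence, we get
\[
\beta-\PP\{X_2>0\}=\delta\,\EE\big[c\,\big(s_1(X)H_1(X)+s_2(X)H_2(X)\big)\big].
\]
Hence $0\leq\kappa\leq1$, and it suffices to prove that $|H_i(x)-\ind{i=2}|\leq C\delta$ for all $x$.

Let $\tau_i$ be the first service epoch of station $i$ that finds $\xi_i=0$. The extra customer leaves from station $i$ at time $\tau_i$, unless it has changed station before. It can change station only at an opportunistic arrival that finds $|\xi_2-\xi_1|\leq1$. Therefore
\begin{equation}\label{switch}
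|H_i(x)-\ind{i=2}|\leq\delta\,\EE_x\int_0^{\tau_i}\ind{|\xi_2-\xi_1|\leq1}\,\mathrm{d}t.
\end{equation}

Put $W(x)=(7/8)^{(x_2-x_1+1)^+}$ and $V(x)=(7/8)^{x_2}$. If $x_1>0$, the difference $x_2-x_1$ jumps up at rate at least $\frac32$ and down at rate at most $\frac98$. In this case $LW\leq0$, and $LW\leq-\frac1{50}$ when $|x_2-x_1|\leq1$. If $x_1=0$, then $LW\leq3V$. Also, $LV\geq(\frac17-\frac5{64})V\geq V/16$ if $x_2>0$, and $LV\geq-\frac5{64}$ if $x_2=0$. Thus, in every state,
\[
\ind{|x_2-x_1|\leq1}\leq-50LW+CV\ind{x_1=0},\qquad V\leq16LV+3\cdot\ind{x_2=0}.
\]
Since $0\leq V,W\leq1$, Dynkin's formula bounds the expected integrals of $LV$ and $LW$ over $[0,\tau_i\wedge T]$ by 1 in absolute value. Since service epochs have rate 1, we also have $\EE_x\int_0^{\tau_i}\ind{\xi_i=0}\,\mathrm{d}t=1$. So the expectation in \eqref{switch} is at most $C$: for $i=1$ by the first inequality, and for $i=2$ by the two together.
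\end{proof}

The next proposition shows that fast and slow queues are nearly independent, with an error small enough for use on rare events.

\begin{prop}\label{prop-ind}
If $k\geq1$, $\delta^{2k}\leq\varepsilon$, $A\subseteq\{x:x_1=k\}$ and $B\subseteq\mathbb{Z}_+^2$, then
\[
\PP\{X\in A,\,Y\in B\}=\nu(A)\,\PP\{Y\in B\}+O(\varepsilon).
\]
\end{prop}

\begin{proof}
Put $\psi(x)=\delta^{(k-x_1)^+}$. Then $L\psi=-(1-\delta)$ if $x_1=k$, $L\psi\leq(1-\delta)\delta^k$ if $x_1=0$, and $L\psi\leq0$ otherwise. By Dynkin's formula, for any initial state and any stopping time $\sigma$,
\[
\EE\int_0^\sigma\ind{\xi_1=k}\,\mathrm{d}t\leq2+\delta^k\EE\sigma.
\]
Couple the reference systems started at $x$ and at $0$. They coincide after the time $\sigma$ at which the first one empties. Outside the origin $|\xi|$ has drift at most $-\frac38$, so $\EE\sigma\leq3|x|$. Hence the function
\[
G_T(x)=\int_0^T\big(\PP_x\{\xi(t)\in A\}-\PP_0\{\xi(t)\in A\}\big)\,\mathrm{d}t
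\]
satisfies $|G_T(x)|\leq2+3\delta^k|x|$. Also, $LG_T\to\nu(A)-\mathbf{1}_A$ boundedly as $T\to\infty$.

Apply the generator of $\Gamma_4$ to $G_T(x)\mathbf{1}_B(y)$. It differs from $L$ only through diversions, which have rate $\delta c$, and slow services, which have rate at most $2\varepsilon$. Taking the stationary mean and letting $T\to\infty$, we get
\[
\big|\nu(A)\PP\{Y\in B\}-\PP\{X\in A,\,Y\in B\}\big|\leq C\,\EE\big[(\delta c+\varepsilon)(1+\delta^k|X|)\big].
\]
Now $c\,\delta^k|X|\leq c+\delta^{2k}|X|^2$, $\delta\EE c\leq2\varepsilon$ and $\EE|X|^2\leq C$. So the right-hand side is at most $C(\varepsilon+\delta^{2k})$, which is $O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-osc}]
Let $\ell=\min(Y_1,Y_2)$. We say that $Y$ has type $(k,r)$ if $\ell=k$ and exactly $r\in\{1,2\}$ of the slow queues have length $k$. Let $P_{k,r}$ be the probability of this type, and let $J_{k,r}$ and $J'_{k,r}$ be its contributions to $J=\delta\EE c$ and to $J'$. Clearly $0\leq J'_{k,r}\leq J_{k,r}$.

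\smallskip
\textit{Step 1. Diversions of a given type.} The quantity $(X_1-\ell)^+$ decreases at rate at least 1 when it is positive. It increases only at a departure from a slow station, or when an opportunistic customer joins station 1 while $X_1=\ell$. Whenever the latter is possible, a diversion is at least as likely. By level crossing,
\[
\PP\{X_1>\ell\}\leq2J\leq4\varepsilon.
\]
Suppose that $Y$ has type $(k,r)$ and $X_1\leq k$. If $X_1=k<X_2$, then $c=r/(r+1)$ and $s_2=0$. If $X=(k,k)$, then $c=r/(r+2)$ and $s_2=\frac12$. In the remaining cases $c=0$. So, for $k\geq1$ with $\delta^{2k}\leq\varepsilon$, Proposition \ref{prop-ind} gives
\begin{equation}\label{Jkr}
\begin{aligned}
J_{k,r}&=\delta P_{k,r}\Big(\frac{ra_k}{r+1}+\frac{rd_k}{r+2}\Big)+O(\delta\varepsilon),\\
J'_{k,r}&=\delta P_{k,r}\,\frac{rd_k}{2(r+2)}+O(\delta\varepsilon).
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{frk}
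J'_{k,r}=f_r(k)J_{k,r}+O(\delta\varepsilon),\qquad
f_r(k)=\frac12\Big(1+\frac{r+2}{r+1}\cdot\frac{a_k}{d_k}\Big)^{-1}.
\end{equation}
With $t=a_k/d_k$ we have $f_2(k)-f_1(k)=(12/t+34+24t)^{-1}$. By Proposition \ref{prop-ref},
\begin{equation}\label{gap}
f_2(k)-f_1(k)\geq\frac1{300}\quad\text{for infinitely many}\ k.
\end{equation}

\smallskip
\textit{Step 2. Which types matter.} On the event $\{X_1=k\leq X_2,\ \ell\leq k\}$ we have $c\geq\frac13$. Since $\delta\EE c\leq2\varepsilon$, Proposition \ref{prop-ind} gives
\begin{equation}\label{low}
\PP\{\ell\leq k\}\leq\frac{C\varepsilon}{\delta\omega_k}\qquad(k\geq1,\ \delta^{2k}\leq\varepsilon).
\end{equation}
Next, let $R=(k+1-Y_1)^++(k+1-Y_2)^+$. A diversion with $\ell<k$, or of type $(k,2)$, is a downward jump of $R$ from a value at least 2. Such jumps have the same rate as the upward jumps of $R$ from values at least 1. Hence
\begin{equation}\label{below}
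J_{k,2}+\sum_{j<k}(J_{j,1}+J_{j,2})\leq2\varepsilon\PP\{\ell\leq k\}.
\end{equation}
Finally, a diversion with $\ell>k$ requires $X_1>k$. As $X$ is dominated by $\nu$, \eqref{tails} gives
\begin{equation}\label{above}
\sum_{j>k}(J_{j,1}+J_{j,2})\leq2\delta^2\omega_k.
\end{equation}

\smallskip
\textit{Step 3. Two sequences of speeds.} Let $\delta<\frac1{18}$ be small, and put
\[
\varepsilon_k=\delta^{3/2}\omega_k,\qquad\varepsilon_k^*=2\delta\omega_k.
\]
Both sequences tend to zero. By \eqref{tails}, $\delta^{2k-2}\leq\varepsilon_k\leq\varepsilon_k^*$ for all large $k$. The estimates above then apply at the levels $k-1$ and $k$.

Take first $\varepsilon=\varepsilon_k$. By \eqref{low}, $\PP\{\ell\leq k\}=O(\sqrt\delta)$, and so $J\geq2\varepsilon\PP\{\ell>0\}\geq\varepsilon$. By \eqref{below} and \eqref{above}, $J=J_{k,1}+O(\sqrt\delta\,\varepsilon)$. Proposition \ref{prop-extra} and \eqref{frk} yield
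\begin{equation}\label{first}
\kappa(\varepsilon_k)=f_1(k)+O(\sqrt\delta).
\end{equation}

Take now $\varepsilon=\varepsilon_k^*$. By \eqref{low} and \eqref{tails}, $\PP\{\ell\leq k-1\}=O(\delta)$, and again $J\geq\varepsilon$. By \eqref{below} at level $k-1$ and \eqref{above} at level $k$,
\[
J=J_{k-1,1}+J_{k,1}+J_{k,2}+O(\delta\varepsilon).
\]
Therefore
\begin{equation}\label{second}
\kappa(\varepsilon_k^*)=\frac{f_1(k-1)J_{k-1,1}+f_1(k)J_{k,1}+f_2(k)J_{k,2}}{J}+O(\delta).
\end{equation}
At this speed ties are not rare. Indeed, diversions with $\ell\geq k$ require $\min(X_1,X_2)\geq k$, so level crossing gives
\[
\varepsilon\big(\PP\{Y_1>k\}+\PP\{Y_2>k\}\big)\leq\delta(1+2\delta)\omega_k\leq\tfrac58\varepsilon.
\]
Thus $P_{k,2}\geq\frac38-C\delta$. By \eqref{Jkr}, $J_{k,2}\geq\varepsilon P_{k,2}/4-C\delta\varepsilon\geq\varepsilon/12$ for small $\delta$. Hence $J_{k,2}/J\geq\frac1{24}$.

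Suppose that $\kappa(\varepsilon)\to\kappa_0$ as $\varepsilon\to0$. By \eqref{first}, $f_1(k)=\kappa_0+O(\sqrt\delta)$ for all large $k$. Then \eqref{second} and \eqref{gap} give
\[
\kappa(\varepsilon_k^*)\geq\kappa_0+\frac1{24\cdot300}-C\sqrt\delta
\]
for infinitely many $k$. This is a contradiction as soon as $\delta$ is below an absolute constant $\delta_0$.
\end{proof}

\section{Load-balanced networks and their stability regions}

We first apply Theorem \ref{thm-theta}. Let $m\geq3$ and $0<w<1$. With $\Gamma_2=\Gamma_2(q,z,\varepsilon)$, define the $m$-station networks
\begin{align*}
\mathscr{N}^+(q,z,\varepsilon,w)&=\mathscr{N}\big(\Gamma_2,(0,1),\varepsilon(1-w)\big),\\
\mathscr{N}^-(q,z,\varepsilon,w)&=\mathscr{N}\big(\Gamma_2,(1,0),q+\delta-\varepsilon(1-w)\big).
\end{align*}
Their parameters are rational functions of $(q,z,\varepsilon,w)$ over $\mathbb{Q}$. The throughputs of stations 1 and 2 of $\Gamma_2$ are $q+\delta-\varepsilon(1-\pi)$ and $\varepsilon(1-\pi)$, where $\pi=\pi(q,z,\varepsilon)\in(0,1)$. By Proposition \ref{prop-crit},
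\begin{equation}\label{pm}
\begin{aligned}
&\mathscr{N}^+\ \text{is ergodic if}\ w<\pi\ \text{and divergent if}\ w>\pi,\\
&\mathscr{N}^-\ \text{is ergodic if}\ w>\pi\ \text{and divergent if}\ w<\pi.
\end{aligned}
\end{equation}

\begin{rem}
Take $m=3$ and the network $\mathscr{N}^+(\frac14,1,10^{-3},\frac12)$. Since $\Theta(\frac14,1)>\frac94$, Theorem \ref{thm-theta} gives $\pi<\frac49+0.048<\frac12$, so this network is divergent. The vector $x=(q+\delta,0,1-\varepsilon/2)$ satisfies \eqref{LP} and has $\max_jx_j<1$. Thus the sufficiency part of \cite[Theorem 5.3]{Abramov} fails in the Markovian case.
\end{rem}

Three values of $\Theta$ are enough to test whether a number is close to an integer.

\begin{prop}\label{prop-test}
Let $u\geq0$ and $0<\eta<1$. For $q\in(0,1)$ and $z,h>0$, write $z_j=(1+h)^jz$ and $v=1+hu$, and consider the inequalities
\begin{equation}\label{test}
\begin{gathered}
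h(u+1)^2<\eta,\\
\Theta(q,z_2)-2v\,\Theta(q,z_1)+(v^2-h^2\eta^2)\,\Theta(q,z_0)<0.
\end{gathered}
\end{equation}
If they have a solution $(q,z,h)$, then $|u-k|<2\eta$ for some $k\in\mathbb{Z}_+$. If $u\in\mathbb{Z}_+$, then they have a solution with $q\leq\frac14$.
\end{prop}

\begin{proof}
Put $U_k=((1+h)^k-1)/h$. Then $0\leq U_k-k=h\sum_{j<k}U_j\leq hU_k^2$. The left-hand side of the second inequality equals
\begin{equation}\label{sum}
h^2\sum_{k\geq0}q^{k(k-1)/2}z^k\big((U_k-u)^2-\eta^2\big).
\end{equation}
If \eqref{test} holds, then $|U_k-u|<\eta$ for some $k$. For this $k$ we have $U_k-k\leq h(u+1)^2<\eta$, which proves the first claim.

Let $u\in\mathbb{Z}_+$. Choose $h$ so small that $h(u+1)^2<\eta$ and $|U_u-u|<\eta$, and take $z=q^{1/2-u}$. The weights in \eqref{sum} are then proportional to $q^{(k-u)^2/2}$. By dominated convergence, the negative term $k=u$ determines the sign of the sum for small $q$.
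\end{proof}

Recall that an expansion of the real field is \textit{o-minimal} if every subset of $\mathbb{R}$ that is first-order definable in it is a finite union of points and intervals. The real field itself is o-minimal by Tarski's theorem, and its definable sets are the semialgebraic ones. It remains o-minimal when the exponential function and all restrictions of real analytic functions to compact cubes are added (Wilkie \cite{Wilkie}, van den Dries and Miller \cite{DM}).

\begin{thm}\label{thm-def}
Let $m\geq3$, and let $\mathscr{R}_m$ be a stability region in the sense of Definition \ref{def-region}. Then the function $\Theta$ and the set $\mathbb{Z}_+$ are first-order definable in $(\mathbb{R},+,\cdot,<,\mathscr{R}_m)$. In particular, $\mathscr{R}_m$ is not semialgebraic, and it is not definable in any o-minimal expansion of the real field.
\end{thm}

\begin{proof}
By \eqref{pm} and Theorem \ref{thm-theta},
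\[
\frac1{\Theta(q,z)}=\lim_{\varepsilon\to0}\ \sup\big\{w\in(0,1):\mathscr{N}^+(q,z,\varepsilon,w)\in\mathscr{R}_m\big\}.
\]
Suprema and limits are expressed by first-order formulas, so $\Theta$ is definable. By Proposition \ref{prop-test}, a number $u\geq0$ is an integer if and only if \eqref{test} has a solution for every $\eta\in(0,1)$.
\end{proof}

\begin{rem}
Consider an optimization problem with finitely many real variables and constraints, whose data are definable in an o-minimal structure. The set of parameters for which its value is less than 1 is definable in the same structure. So no such problem, linear or not, can replace \eqref{LP} for any $m\geq3$, whatever its size.
\end{rem}

The next theorem concerns the choice of a design that keeps a network stable in each of several scenarios.

\begin{thm}\label{thm-und}
Fix $m\geq3$ and a stability region $\mathscr{R}_m$. The following problem is undecidable. The input is a set $D\subseteq\mathbb{R}^N$ given by finitely many polynomial inequalities over $\mathbb{Q}$, and finitely many rational maps $\mathscr{N}_1,\mathscr{N}_2,\ldots$ over $\mathbb{Q}$ from $D$ to the set of $m$-station networks. The question is whether there is $y\in D$ such that all $\mathscr{N}_i(y)$ belong to $\mathscr{R}_m$.
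\end{thm}

\begin{proof}
By Matiyasevich's theorem \cite{Mat}, it is undecidable whether a polynomial $P\in\mathbb{Z}[u_1,\ldots,u_l]$ has a zero in $\mathbb{Z}_+^l$. Let $\widetilde P$ be obtained from $P$ by replacing the coefficients with their absolute values, and put $\Lambda(u)=\sum_i(\partial_i\widetilde P)(u_1+1,\ldots,u_l+1)$. Then
\[
|P(u')-P(u)|\leq\Lambda(u)\|u'-u\|_\infty\qquad(u\geq0,\ \|u'-u\|_\infty\leq1).
\]

The set $D$ has variables $u_1,\ldots,u_l\geq0$ and $\eta\in(0,\frac12)$, subject to $4P(u)^2<1$ and $4\eta\Lambda(u)<1$. For each $i\leq l$ it has a separate block of further variables $(q,z,h,\varepsilon,\alpha,w_0,w_1,w_2)$. With $z_j=(1+h)^jz$ and $v=1+hu_i$, the constraints on this block are
\begin{gather*}
0<q\leq\tfrac14,\qquad z,h>0,\qquad h(u_i+1)^2<\eta,\qquad0<\varepsilon\leq1,\\
16z_j(2z_j+1)\varepsilon\leq\alpha<w_j<1\qquad(j=0,1,2),
\end{gather*}
and
\begin{equation}\label{cert}
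\frac1{w_2-\alpha}-\frac{2v}{w_1+\alpha}+\frac{v^2-h^2\eta^2}{w_0-\alpha}<0.
\end{equation}
The denominators are positive and can be cleared. To each block we attach the three networks
\[
\mathscr{N}^+(q,z_0,\varepsilon,w_0),\qquad\mathscr{N}^-(q,z_1,\varepsilon,w_1),\qquad\mathscr{N}^+(q,z_2,\varepsilon,w_2).
\]
The constraints ensure that $\varrho\leq\frac12$ in each of them. By Theorem \ref{thm-theta},
\begin{equation}\label{err}
|\pi(q,z_j,\varepsilon)-1/\Theta(q,z_j)|\leq\alpha.
\end{equation}

Suppose that all $3l$ networks belong to $\mathscr{R}_m$ at some point of $D$. None of them is divergent. So \eqref{pm} and \eqref{err} give $\Theta(q,z_j)\leq1/(w_j-\alpha)$ for $j=0,2$, and $\Theta(q,z_1)\geq1/(w_1+\alpha)$. As $v^2>h^2\eta^2$, inequality \eqref{cert} implies \eqref{test} for $u_i$. By Proposition \ref{prop-test} there is $k\in\mathbb{Z}_+^l$ with $\|k-u\|_\infty<2\eta$. Then $|P(k)|\leq|P(u)|+2\eta\Lambda(u)<1$, and so $P(k)=0$.

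Conversely, let $u\in\mathbb{Z}_+^l$ be a zero of $P$. Take $\eta$ small, and choose $(q,z,h)$ in each block by Proposition \ref{prop-test}. Put $w_j=1/\Theta(q,z_j)-2\alpha$ for $j=0,2$, and $w_1=1/\Theta(q,z_1)+2\alpha$. Since \eqref{test} is strict and $\Theta>1$, all constraints hold if first $\alpha$ and then $\varepsilon$ are chosen small enough. By \eqref{pm} and \eqref{err}, all $3l$ networks are ergodic.
\end{proof}

With five stations, the irregularity is visible on a single straight line.

\begin{thm}\label{thm-line}
Let $m\geq5$ and $0<\delta<\delta_0$, and let $\beta$ be as in \eqref{kappa}. There is $p^*\in(0,1)$ such that the $m$-station networks
\[
\mathscr{N}_\varepsilon=\mathscr{N}\big(\Gamma_4(\delta,\varepsilon),(0,1,p^*,p^*),\beta\big),\qquad0<\varepsilon\leq1,
\]
have the following properties.
\begin{enumerate}
\item[(i)] The parameter vector of $\mathscr{N}_\varepsilon$ is an affine function of $\varepsilon$. Only the effective speed of stations 3 and 4 varies.
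\item[(ii)] There is a sequence $\varepsilon^{(1)}>\varepsilon^{(2)}>\cdots$ tending to zero such that $\mathscr{N}_{\varepsilon^{(i)}}$ is ergodic for even $i$ and divergent, hence transient, for odd $i$.
\item[(iii)] The value of problem \eqref{LP} for $\mathscr{N}_\varepsilon$ is bounded by a constant less than 1, uniformly in $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Property (i) holds by construction. By Theorem \ref{thm-osc} we can choose $p^*$ with
\[
0\leq\liminf_{\varepsilon\to0}\kappa(\varepsilon)<p^*<\limsup_{\varepsilon\to0}\kappa(\varepsilon)\leq1.
\]
In the notation of Proposition \ref{prop-crit} and \eqref{kappa},
\[
\Phi-\gamma=\PP\{X_2>0\}+p^*J-\beta=J\big(p^*-\kappa(\varepsilon)\big).
\]
This takes both signs for arbitrarily small $\varepsilon$, and (ii) follows.

In the reference system station 2 serves its dedicated customers and a positive flow of opportunistic ones, so $\frac12<\beta<1$. The vector
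\[
x_1=\delta,\quad x_2=\tfrac12,\quad x_3=x_4=0,\quad x_i=1-\frac{\beta-1/2}{m-4}\quad(i\geq5)
\]
satisfies \eqref{LP} for every $\varepsilon$. This proves (iii).
\end{proof}

\section{Concluding remarks}
Our examples use only Poisson processes, and no customer in them chooses the shortest queue after a service. A criterion for general input and output processes, or for the batch models discussed in \cite{Abramov}, must cover them as special cases. Theorem \ref{thm-def} therefore limits all such criteria. From three stations on, a condition on the rates that is definable in an o-minimal structure may be necessary or sufficient for stability, but it cannot be both.

Three questions remain open. We do not know whether infinitely many alternations along a segment can occur with three or four stations. We do not know whether ergodicity of a single Markovian load-balanced network with rational parameters is decidable. Finally, all our constructions let an effective service rate tend to zero, and we do not know whether the stability region is better behaved when these rates stay bounded away from zero.

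\end{document}
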